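# Near-Optimal Policies for Multi-armed Bandits with Constrained Arms and Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rested multi-armed bandit is studied in which each arm is available in a slot with its own probability, independently across arms and slots. No index policy is optimal for this problem. We show that it nevertheless has an efficient polynomial-time approximation scheme. A policy whose normalized discounted reward is within $\varepsilon$ of the optimum is computed in time $F(\varepsilon)$ times a fixed polynomial in the input length and $1/(1-\beta)$, where $\beta$ is the discount factor. This holds for any number of two-state hidden Markov arms, with arbitrary transition, observation and availability probabilities. It also holds for Bayesian Bernoulli arms, for observed arms with boundedly many states, and for arbitrary finite arms when the expected number of available arms is bounded. An example shows that every index policy loses a fixed amount on some instance.

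## I. Introduction

In a multi-armed bandit, a decision maker repeatedly selects one of $N$ Markov processes, called arms, and receives a reward that depends on its state. The bandit is rested if the other arms stay where they are. Gittins [1] solved the discounted rested problem by attaching an index to each state of each arm. Whittle [2] extended the index to restless arms, as a heuristic.

Gittins' theorem requires that every arm can be played in every slot. Dayanik, Powell and Yamazaki [3] allowed arms to be unavailable at random. They proved that no index policy is then optimal on all instances, and they derived the Whittle index. Mehta, Meshram, Kaza and Merchant [4], [5] added hidden states and studied threshold and index policies. In the experiments of [4], the index policy is sometimes better than the myopic policy and sometimes worse. These works leave open whether any efficiently computable policy comes close to the optimum.

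General results on bandits do not settle this. Restless bandits are PSPACE-hard [6]. The asymptotic optimality theorems [7], [8] let the number of plays per slot grow with $N$, whereas here it is one. Constant-factor approximations are known for some restless bandits [9] and for finite-horizon rested bandits [10], [11]. Approximation schemes are known for stochastic knapsack and probing problems [12]–[14], but each item there is used at most once. An arm can be interrupted and resumed any number of times.

In this paper we give an approximation scheme for rested arms with independent availability. As far as we know, it is the first for this problem. The proof has three main steps.

1. Some near-optimal policy plays a bounded number of arms heavily, and all others very lightly.
2. The heavily played arms, and the search that finds them, are summarized by a decision tree of bounded size.
3. Given this tree, the lightly played arms can be controlled independently of one another. Whittle's single subsidy is replaced by a bounded family of prices, which captures the competition between arms that are available together.

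Several ingredients come from earlier work. Bounded decision trees with Poisson approximation go back to the block-adaptive policies of [12]–[14]. The description of feasible play probabilities follows Edmonds [15] and Border [16]. Our labels are finite versions of adapted distributions [17]. The division of the arms resembles the major and minor players of [18], and steering real arms by simulated ones is used in [19].

Section II gives the model and the main theorem, and Section III passes to continuous time. The structural results are in Section IV and the algorithm is in Section V. Section VI compares with index policies, and Section VII lists open problems. The longer proofs are in the Appendix.

## II. Preliminaries and Model Description

There are $N$ independent arms. In each slot arm $n$ is available with probability $\theta_n\in(0,1]$, independently of everything else. The decision maker sees which arms are available and plays at most one of them. Playing arm $n$ in state $x$ earns $r_n(x)\in[0,1]$ and moves the state according to a matrix $P_n$. The other states do not change.

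Fix an integer $d\ge2$. An instance may contain any mixture of the following kinds of arms.

1. *Hidden two-state arms.* The state $x\in\{0,1\}$ is not observed. A play emits a signal with law $\rho_n(\cdot\mid x)$ on a finite alphabet, and only signals are observed. The parameters $P_n,r_n,\rho_n$ and the initial belief are arbitrary.
2. *Observed arms with at most $d$ states.*
3. *Bernoulli arms* whose success probability has a Beta prior. The state is the posterior, and $r_n$ is its mean.
4. *Observed arms with any finite number of states.* The $\theta_n$ of the arms of this kind must sum to at most $d$.

Let $R_t$ be the reward in slot $t$. For a policy $\phi$ and $0<\beta<1$, put

$$V_\phi=(1-\beta)\,\mathrm E^\phi\sum_{t\ge1}\beta^{t-1}R_t,\qquad V^*=\sup_\phi V_\phi\in[0,1].$$

**Theorem 1.** *There are a computable function $F$ and an algorithm with the following property. Given an instance of length $L$ and $\varepsilon>0$, the algorithm returns a randomized policy $\phi$ with*

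$$V_\phi\ge V^*-\varepsilon$$

*in time $F(\varepsilon,d)\cdot\mathrm{poly}(L,1/(1-\beta))$. The degree of the polynomial is an absolute constant. Each decision of $\phi$ takes expected time of the same form.*

**Remark 1.**

- Arithmetic, elementary functions and uniform sampling are counted at unit cost.
- Arms of kind 1 are the rested arms of [4], with constant availability probabilities and no reward for playing an unavailable arm. A substitute arm with a constant reward can be included as an arm with $\theta_n=1$.
- If all rewards are at least $r_{\min}$, then $V^*\ge r_{\min}(1-e^{-\sum_n\theta_n})$. When this is bounded below, the guarantee is also multiplicative.

From now on $1/\varepsilon\ge4$ is an integer and $T=\lceil\ln(1/\varepsilon)\rceil$. Constants in $O(\cdot)$ are absolute. We prove Theorem 1 with error $O(\varepsilon T)$, which suffices after reducing $\varepsilon$.

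## III. Continuous-time bandit problem

Put $H=\beta/(1-\beta)$ and $f(S)=1-\prod_{n\in S}(1-\theta_n)$. Writing $p(S)=\sum_{n\in S}p_n$, define

$$\mathcal P=\{p\ge0:\ p(S)\le f(S)\text{ for all sets of arms }S\}.$$

In the continuous-time problem a policy chooses *speeds* $p(t)\in\mathcal P$, using its past observations and private randomness. The *work* of arm $n$ is $\int_0^tp_n$. An arm *ticks* at rate $H$ per unit of work, and each tick acts on it as one play. The value is

$$\mathrm E\int_0^\infty e^{-t}\sum_n p_n(t)\,r_n(X_n(t))\,dt .$$

Stopping at time $T$ loses at most $\varepsilon$.

**Lemma 1.** *The optimal value in continuous time is $V^*$. Every continuous-time policy yields a slotted policy with the same value.*

*Proof.* The play probabilities of any rule for one slot lie in $\mathcal P$. Conversely, $f$ is monotone and submodular. By the greedy theorem [15], the vertices of $\mathcal P$ are the play probabilities of the rules "play the first available arm of an ordered list". A point of $\mathcal P$ can be written as a mixture of vertices in polynomial time [20].

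Place the slots at the points $T_1<T_2<\cdots$ of a Poisson process of rate $H$. Play probabilities then become speeds, and the continuous-time value is $H^{-1}\sum_i\mathrm E[e^{-T_i}R_i]$. For a slotted policy this equals $V_\phi$, since $\mathrm Ee^{-T_i}=\beta^i$.

For the converse, note that $\beta^{-i}e^{-T_i}$ is the density of $i$ exponential gaps of rate $H+1$ with respect to gaps of rate $H$. So it suffices to simulate the clock with gaps of rate $H+1$, and to use the play probabilities $p(T_i)$ in slot $i$. ∎

A *schedule* is like a policy, but its speeds need only satisfy $0\le p_n\le\theta_n$. It may also *pause* its clock to give work $w$ to one arm $n$. Such a pause has length $w/\theta_n$, and rewards earned in it are not counted.

**Lemma 2 (Slowing down).** *Suppose that a schedule has $p(t)\in(1+\kappa(t))\mathcal P$ with $\kappa\ge0$. Then it yields a policy whose value is smaller by at most*

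$$\mathrm E\Big[\int e^{-t}\kappa(t)\,dt+\text{total length of pauses}\Big].$$

*Proof.* Use the speeds $p/(1+\kappa)$. Time $t$ of the schedule is then reached at time $t'=t+\int_0^t\kappa+(\text{pauses so far})$. The reward rate of the schedule is at most $1+\kappa$, so the loss is at most

$$\int_0^\infty(e^{-t}-e^{-t'})(1+\kappa)\,dt=\int_0^\infty e^{-t}\kappa\,dt+\int_{\text{pauses}}e^{-t'}dt'.\qquad∎$$

Round each $\theta_n$ down to a power $(1-\varepsilon)^j$ with $j\ge1$. The new polytope lies between $(1-\varepsilon)\mathcal P$ and $\mathcal P$, so by Lemma 2 this costs at most $2\varepsilon$. We assume that it has been done.

Next we replace the constraints of $\mathcal P$ by boundedly many that are additive over arms. For $c\in[0,1]$, put

$$\lambda_n=-\ln(1-\theta_n),\qquad \psi(c)=1-c+c\ln c,\qquad \ell_c(p)=\sum_n(p_n-c\lambda_n)^+ .$$

We call $\ell_c(p)$ the *load*, and its $n$th term the load of arm $n$. Fix a finite grid $\mathcal C\subset[0,1]$ containing $0$ and $1$, such that $\psi$ falls by at most $\varepsilon^2$ between neighbouring points. The *excess* of $p$ is

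$$e(p)=\max_{c\in\mathcal C}\big(\ell_c(p)-\psi(c)\big)^+.$$

**Lemma 3.** *If $p\in\mathcal P$, then $e(p)=0$. If $0\le p_n\le\theta_n$ for all $n$, then $p\in(1+\kappa)\mathcal P$ with $\kappa=2\varepsilon+e(p)/\varepsilon$.*

*Proof.* We have $f(S)=1-e^{-\lambda(S)}=\min_{c\in[0,1]}\{\psi(c)+c\lambda(S)\}$. This gives the first claim.

Put $v=e(p)+\varepsilon^2$, so that $\kappa=\varepsilon+v/\varepsilon$. By monotonicity, $\ell_c(p)\le\psi(c)+v$ for all $c\in[0,1]$. Since $\varepsilon\le1/4$,

$$\kappa-\ln(1+\kappa)\ge\frac{\kappa^2}{2(1+\kappa)}\ge v.$$

For $c\le1$ it follows that

$$p(S)-c\lambda(S)\le\psi(c)+\kappa-c\ln(1+\kappa)=(1+\kappa)\,\psi\!\Big(\frac c{1+\kappa}\Big).$$

For $1<c\le1+\kappa$ the left side is nonpositive, so it is again at most the right side. Minimizing over $c$ gives $p(S)\le(1+\kappa)f(S)$. ∎

**Definition 1.** A policy is *$(k,\gamma)$-concentrated* if, whatever it observes, it gives work exceeding $\gamma$ to at most $k$ arms. These arms may be chosen adaptively. The supremum of the values of such policies is $V^{k,\gamma}$.

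**Lemma 4 (Finite version).** *One can construct in polynomial time an instance whose arms are all finite and observed, with the following property. A policy for either instance yields a policy for the other, with value changed by $O(\varepsilon)$ and with concentration preserved.*

*Proof.* For kind 1 we use a belief grid, as in [21], with spacing $\eta\le\varepsilon/(N+HT)$. Round the initial beliefs to the grid. After a tick, let $\pi$ be the updated belief. Let $\pi'$ be a random variable with mean $\pi$ on the two neighbouring grid points.

In the new instance, an additional signal makes the posterior equal to $\pi'$. The grid belief is then an observed Markov chain, whose reward is the posterior mean reward. The original signals can be sampled given the path of this chain.

In the original instance, draw $\pi'$ independently of the hidden state. The two joint laws of $\pi'$ and the hidden state are at total variation distance $\mathrm E|\pi'-\pi|\le\eta$. At most $HT$ ticks are expected by time $T$. So the two systems can be coupled up to time $T$, except with probability $\eta(N+HT)\le\varepsilon$.

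For kind 3, freeze the posterior after $\lceil HT/\varepsilon\rceil$ ticks. With probability at least $1-\varepsilon$, no arm gets that far by time $T$. ∎

## IV. Structural results

### A. Concentrated policies are near-optimal

**Theorem 2.** *For every computable $\Gamma:\mathbb N\to(0,1]$ there is $K$, computable from $\varepsilon,d,\Gamma$, such that every instance has some $k\le K$ with*

$$V^{k,\Gamma(k)}\ge V^*-O(\varepsilon T).$$

The proof is in Appendix A.

**Remark 2.** Every policy stopped at time $T$ is $(k,T/k)$-concentrated. The content of the theorem is that $\Gamma$ may decrease arbitrarily fast. The algorithm needs this.

### B. A reduced problem

Fix $k$, and suppose that all arms are finite and observed. Put

$$\Delta=\varepsilon^2/k^2,\qquad m=T/\Delta+1,\qquad B=1+km\Delta,\qquad\delta=\varepsilon/B .$$

*Labels.* Arm $n$ is *eligible* if $\theta_n\ge\varepsilon/k$. A *chunk* is a piece of an arm's path of work $\Delta$. Let $\Delta g_n(x)$ be the expected undiscounted reward of a chunk that starts in state $x$.

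Let $L_m(n,x)$ be a fixed symbol. For $i=m-1,\dots,0$, define $L_i(n,x)=(g,Q)$ as follows.

- The number $g$ lies on a fixed finite grid, and $|g-g_n(x)|\le\delta$.
- The law $Q$ lies in a fixed finite net. It is within $\delta/(km)$, in total variation, of the law of $L_{i+1}(n,X)$, where $X$ is the state at the end of the chunk.

The *label* of state $x$ of an eligible arm is $(\theta_n,L_0(n,x))$. The number $D$ of possible labels depends only on $\varepsilon$ and $k$.

*Further parameters.* Put $\chi=\delta/D$, and let $\Lambda$ be the least multiple of $\chi$ with $\Lambda\ge2k+4D/\delta$. By Chebyshev's inequality,

$$\Pr(Z<k)\le\delta/D\quad\text{whenever }\mathrm EZ\ge\Lambda\text{ and }\operatorname{Var}Z\le\mathrm EZ.\tag{1}$$

Put

$$J=D(\Lambda/\chi+1)+k(m+1)+1,\qquad C=2/\varepsilon+B+1,\qquad\omega=\delta/(2J).$$

Choose $\zeta>0$ so that $1/\zeta$ and $\chi/\zeta$ are integers and

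$$\zeta\le\varepsilon^2\omega,\qquad C\zeta\big((T+1)k|\mathcal C|+JD\big)\le\varepsilon.\tag{2}$$

Finally, let $\mu>0$ be small, and put $\alpha=\sqrt\mu$ and $\gamma=\mu^2$. A *constant* will mean a computable function of $\varepsilon$ and $k$. We write $o(1)$ for a constant times a fixed positive power of $\mu$.

*Light arms.* Each arm *matures* after an independent exponential amount of work with mean $\mu$. Its *final label* is its label at maturity. Let $\pi_\tau(n,x)$ be the probability of final label $\tau$ for an immature arm $n$ in state $x$. It is zero if the arm is ineligible. To *resolve* an arm is to work it until maturity.

At the outset, consider for each $\tau$ the arms with $\pi_\tau>\alpha$. If there are at least $\Lambda/\alpha$ of them, select $\lceil\Lambda/\alpha\rceil$ and call $\tau$ *closed*. Otherwise select all of them and call $\tau$ *open*. Resolve all selected arms. The initial *stock* of $\tau$ is the number that have final label $\tau$, truncated at $k$.

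The remaining arms are *light*. A light arm *exits* when it matures, or when it ticks to a state with $\pi_\tau>\alpha$ for some open $\tau$. Labels may close later, but never reopen.

For open $\tau$, let $q_\tau(n,x)$ be the rate, per unit of work, of exits with final label $\tau$. Explicitly,

$$q_\tau(n,x)=\frac{\mathbf 1\{x\text{ has label }\tau\}}{\mu}+H\sum_{x'\text{ causing an exit}}P_n(x,x')\,\pi_\tau(n,x').$$

The integral of $q_\tau$ against work is the arm's *output* for $\tau$. Until it exits, an arm has $\pi_\tau\le\alpha$ for all open $\tau$. Therefore, under any control and given any past, each light arm satisfies

$$\mathrm E[\text{remaining work}]\le\mu,\qquad\mathrm E[\text{remaining output}]\le D\alpha.\tag{3}$$

Also, the definition of an exit gives

$$\text{rate of exits by a tick}\le\alpha^{-1}\textstyle\sum_{\tau\text{ open}}q_\tau .\tag{4}$$

*Rules.* In the reduced problem, a light arm that exits simply disappears. Heavily played arms are represented by at most $k$ *tracks*. A track started with label $(\theta,L_0)$ has availability $\theta$ and initial state $L_0$.

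There are $J$ stages, of total duration at most $T+1$. In each stage the controller works the light arms at speeds $0\le p_n\le\theta_n$ for a whole number of *cells* of length $\zeta$, possibly none. It then files a *report*, which consists of the following.

1. The number of cells used.
2. For each cell and each existing track, a declared speed in $\{0,\zeta\theta,2\zeta\theta,\dots,\theta\}$.
3. For each open label, a declared output, which is a nonnegative multiple of $\zeta$. The cumulative declared output may not exceed $\Lambda$, and the label closes when it reaches $\Lambda$.
4. At most one of the three moves below.

The moves are as follows.

- *Draw for $\tau$.* After $i<\Lambda/\chi$ earlier draws for $\tau$, this requires cumulative declared output at least $i\chi$. The stock of $\tau$ grows by $\min\{k,\mathrm{Poisson}(\chi)\}$.
- *Start a track with label $\tau$.* This uses one unit of the stock of $\tau$.
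- *Advance a track.* After $i<m$ earlier advances, this requires cumulative declared work at least $i\Delta$. If the state of the track is $(g,Q)$ and the time is $t$, the move pays $e^{-t}\Delta g$. The next state is drawn from $Q$.

The moves use fresh randomness, independent of the light arms. The *history* consists of the initial stock, the reports and the outcomes of the moves. The number of possible histories is bounded by a constant.

The *penalty* of a stage is

$$\sum_{\text{cells}}\sum_{c\in\mathcal C}\Big(\int_{\text{cell}}\ell_c\,dt-\zeta\psi(c)\Big)^+ +\sum_{\tau\text{ open}}\big|\text{output}-\text{declared output}\big|,\tag{5}$$

where $\ell_c$ counts both light arms and tracks. The *payoff* is the discounted reward of the light arms, plus the payments, minus $C$ times the penalties. The terms with $c=0$ bound the total work. Hence

$$\text{work}\le T+1+\text{penalties},\qquad\text{rewards and payments}\le T+B+\text{penalties}.\tag{6}$$

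We use the word *strategy* for controls in the reduced problem. A strategy is *bounded* if its total light work is at most $T$ and its total output is at most $D\Lambda$.

**Lemma 5.** *Some bounded strategy has expected payoff at least $V^{k,\gamma}-O(\varepsilon)-o(1)$, where the expectation includes the initial stock.*

The proof is in Appendix B.

### C. Separable strategies

**Definition 2.** A *plan* assigns a permitted report to each history. A *separable strategy* consists of a plan and one rule for each light arm. The rule sets the arm's speed from the history, the time, the arm's own past and its own randomness.

The *mean payoff* of a separable strategy is its expected payoff after the loads and outputs in (5) are replaced by their conditional expectations given the history. For an initial stock $s$, let $W(s)$ be the supremum of the mean payoffs.

Under a separable strategy, the light arms are independent given the history. Doing nothing shows that $W(s)\ge0$.

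**Lemma 6 (Decoupling).** *Given the initial stock $s$, every bounded strategy has expected payoff at most $W(s)+o(1)$.*

**Lemma 7 (Implementation).** *For each $s$, let a separable strategy with mean payoff $\widehat W(s)\ge-1$ be given. These strategies yield a policy for the bandit with value at least $\mathrm E\widehat W(s)-O(\varepsilon T)-o(1)$.*

The proofs are in Appendices C and D.

## V. Near-optimal policy for multi-armed bandit

**Theorem 3.** *For all $\varepsilon$ and $k$ there is a computable $\gamma=\gamma(\varepsilon,k)>0$ with the following property. For any instance with finite observed arms, one can compute a number $\widehat W$ and a policy $\phi$ such that*

$$V^{k,\gamma}-O(\varepsilon)\le\widehat W\le V_\phi+O(\varepsilon T).$$

*The time is a function of $\varepsilon$ and $k$, times a fixed polynomial in the input length and $H+1$.*

*Proof.* Choose $\mu$ so that the $o(1)$ terms in Lemmas 5–7 are at most $\varepsilon$. The labels are computed from approximate matrix exponentials, and the $\pi_\tau$ from linear equations. The law of the initial stock involves only boundedly many arms. By the three lemmas, it remains to find for each $s$ a separable strategy with mean payoff at least $W(s)-3\varepsilon$.

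Enumerate the plans, and fix one, $\sigma$. A rule for arm $n$ determines a vector $y_n$. For each history, this vector lists the arm's conditional expected reward, cell loads and outputs in the next stage. Its dimension is bounded by a constant. The set of attainable vectors is convex, because rules may randomize.

The mean payoff depends only on $y=\sum_ny_n$. In (5), write $z^+=\max_{0\le\nu\le1}\nu z$ and $|z|=\max_{|\nu|\le1}\nu z$. The mean payoff becomes

$$\min_\nu\mathcal L_\sigma(y,\nu),\tag{7}$$

where the *prices* $\nu$ range over a box and $\mathcal L_\sigma$ is affine in each argument.

For fixed prices, the maximization over $y$ splits into $N$ single-armed problems. In each of them the arm earns its *priced flow*, namely its reward minus $C$ times its priced loads and outputs. This is a finite-state, finite-horizon control problem on the tree of histories, with jump rates at most $H+1/\mu$.

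The flow is piecewise linear in the speed and the jump rates are linear. So only the speeds $0$, $\theta_n$ and $c\lambda_n\le\theta_n$ with $c\in\mathcal C$ are needed. Backward induction on a polynomially fine time grid gives a rule within $\varepsilon/N$ of optimal, together with its vector.

Now run projected gradient descent on $\nu$, using such an $\varepsilon$-best response $y^i$ to each iterate $\nu^i$. After $I$ steps, the average regret is at most a numerical constant times the diameter of the box times the largest gradient norm, divided by $\sqrt I$ [22]. By (3) the gradient norms are at most a constant times $N$. So after a constant times $N^2$ steps, the average $\bar y$ satisfies

$$\min_\nu\mathcal L_\sigma(\bar y,\nu)\ge\frac1I\sum_i\mathcal L_\sigma(y^i,\nu^i)-\varepsilon\ge\sup_y\min_\nu\mathcal L_\sigma(y,\nu)-2\varepsilon .$$

To attain $\bar y$, each arm independently chooses one of its $I$ rules uniformly at random. A further $\varepsilon$ covers numerical error. Keep the best plan for each $s$, and put $\widehat W=\mathrm E\widehat W(s)$. ∎

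*Proof of Theorem 1.* Apply Theorem 2 with $\Gamma(k)=\gamma(\varepsilon,k)$ to obtain $K$. Pass to the finite version of Lemma 4. Run Theorem 3 for every $k\le K$, and keep the policy with the largest $\widehat W$. Its value is at least $V^*-O(\varepsilon T)$. Lemmas 4 and 1 return it to the original slotted problem.

To execute the policy, one simulates $N$ finite chains with polynomially bounded rates and decomposes one point of $\mathcal P$ per slot. ∎

## VI. Numerical example

The following example shows that Theorem 1 cannot be obtained with an index policy. It is a quantitative form of the impossibility result in [3]. Here an index may be any function of $\beta$ and of the arm's own parameters and state. The available arm with the largest index is played, and ties go to the lower number.

Take $\beta=1/2$ and the following arms, all of kind 1.

| Arm | $\theta_n$ | First play | Later plays |
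|---|---|---|---|
| 1 | $1$ | $1$ | $0$ |
| 2 | $1/2$ | $6/7$ | $0$ |
| 3 | $1$ | $6/7$ | $6/7$ |

Suppose that arm 2 is available in the first slot. The best total discounted rewards, before normalization, are as follows.

| Instance | Arm 1 played first | Another arm played first |
|---|---|---|
| Arms 1, 2 | $1+\frac67\cdot\frac13=\frac{18}{14}$ | $\frac67+\frac12=\frac{19}{14}$ |
| Arms 1, 2, 3 | $1+\frac67=\frac{26}{14}$ | $\frac67+\frac12+\frac37=\frac{25}{14}$ |

An index policy ranks arms 1 and 2 in the same way in both instances, so it errs in one of them. Its normalized loss there is at least $\frac12\cdot\frac12\cdot\frac1{14}=\frac1{56}$.

## VII. Concluding remarks

Independent random availability destroys the optimality of index policies. For the arms considered here, the optimum can still be approached to any fixed accuracy in polynomial time. The function $F$ given by the proof is enormous, so this is a statement about tractability and not yet a practical method.

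Three questions remain. The first is whether the dependence on $\varepsilon$ can be made moderate. The second concerns many frequently available arms with large state spaces, which are covered by Theorem 3 but not by Theorem 2. The third concerns the wider models of [3], [4]. Our proof does not cover restless arms, state-dependent substitute rewards, or availability that depends on the state, the action or the previous slot.

## References

[1] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] S. Dayanik, W. Powell and K. Yamazaki, "Index policies for discounted bandit problems with availability constraints," *Adv. Appl. Probab.*, vol. 40, pp. 377–400, 2008.

[4] V. Mehta, R. Meshram, K. Kaza and S. N. Merchant, "Multi-armed bandits with constrained arms and hidden states," arXiv:1710.07115.

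[5] V. Mehta, R. Meshram, K. Kaza and S. N. Merchant, "Restless bandits with constrained arms: Applications in social and information networks," arXiv:1801.03634.

[6] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[7] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[8] D. B. Brown and J. Zhang, "Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality," *Oper. Res.*, 2022.

[9] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[10] A. Gupta, R. Krishnaswamy, M. Molinaro and R. Ravi, "Approximation algorithms for correlated knapsacks and non-martingale bandits," arXiv:1102.3749.

[11] W. Ma, "Improvements and generalizations of stochastic knapsack and multi-armed bandit approximation algorithms," arXiv:1306.1149.

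[12] A. Bhalgat, A. Goel and S. Khanna, "Improved approximation results for stochastic knapsack problems," *Proc. SODA*, 2011.

[13] H. Fu, J. Li and P. Xu, "A PTAS for a class of stochastic dynamic programs," *Proc. ICALP*, 2018.

[14] D. Segev and S. Singla, "Efficient approximation schemes for stochastic probing and prophet problems," arXiv:2007.13121.

[15] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[16] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, vol. 59, 1991.

[17] D. N. Hoover and H. J. Keisler, "Adapted probability distributions," *Trans. Amer. Math. Soc.*, vol. 286, 1984.

[18] M. Huang, "Large-population LQG games involving a major player: The Nash certainty equivalence principle," *SIAM J. Control Optim.*, vol. 48, 2010.

[19] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *Proc. NeurIPS*, 2023.

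[20] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[21] W. S. Lovejoy, "Computationally feasible bounds for partially observed Markov decision processes," *Oper. Res.*, vol. 39, 1991.

[22] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.

## Appendix

### A. Proof of Theorem 2

We find a range of work in which almost nothing relevant happens, and we simulate this range instead of playing it.

*Critical rates.* Give each arm at most $d$ *critical rates*, as follows.

- Kind 1: the switching rate $\xi=H(P_n(0,1)+P_n(1,0))$ and the learning rate $\iota=H\big(1-\sum_z\sqrt{\rho_n(z|0)\rho_n(z|1)}\big)$.
- Kind 2: watch the chain only while it is in a set $A$ of states, starting with all states. Repeatedly delete from $A$ a state with the largest leaving rate in the watched chain, as long as this rate is positive. The critical rates are the rates $\varrho_1,\varrho_2,\dots$ at deletion.
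- Kind 3: the rate $H$.
- Kind 4: the number $1/\theta_n$.

*Choice of scales.* For $R\ge1$, put $w_0=\varepsilon^2/R$, $I=\lceil T/(\varepsilon w_0)\rceil$, $a_0=1$ and

$$k_j=\lceil T/a_j+dR\rceil,\qquad a_{j+1}=\tfrac14\min\{a_j,\Gamma(k_j)\},\qquad R^+=R+\frac{2^dT^2}{\varepsilon^2a_I^3}.$$

Starting from $R=1$, iterate the map $R\mapsto R^+$ a total of $dT/\varepsilon$ times. Let $K$ be the largest $k_j$, $j<I$, that occurs.

Let $\phi$ be an $\varepsilon$-optimal policy, stopped at time $T$. By averaging, one of the intervals $(R,R^+]$ has the following property: the arms with a critical rate in it receive expected work at most $\varepsilon$. Fix this $R$.

By averaging again, there is $j<I$ such that the expected work done on arms whose current work lies in the *window* $[b,a]=[a_{j+1},a_j]$ is at most $\varepsilon w_0$. Stop $\phi$ if this window work reaches $w_0$. This costs at most $\varepsilon$. Note that at most $T/b$ arms enter the window, and at most $T/a$ leave it.

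*The new policy.* We run $\phi$ on virtual arms. When a virtual arm *follows* its real arm, the real arm gets its speed and supplies its observations. Otherwise the virtual arm is simulated with private randomness. Arms with a critical rate in $(R,R^+]$ are simulated throughout. The others are treated in four cases.

*Case 1: kind 4.* The virtual arm always follows the real one. At most $dR$ of these arms have $\theta_n\ge1/R$. The others get work at most $T/R^+\le b$.

*Case 2: kind 1 with $\xi>R^+$, or kind 3 with $H>R^+$.* Follow the real arm up to work $2b$, and then simulate the posterior process with its true law. Once the virtual work exceeds $a$, give the real arm the virtual speed, ignoring its observations. We claim that the real and virtual arms then earn nearly the same.

For kind 1, let $G$ be the posterior mean reward minus the stationary mean reward, and let $w$ be the work. Then

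$$d(e^{-t}G)=-e^{-t}G\,dt-\xi e^{-t}G\,dw+d(\text{martingale}).$$

So $|\mathrm E\int e^{-t}G\,dw|\le3/\xi$ from any stopping time on, for the real arm and for the virtual arm. The total discrepancy is at most $6T/(aR^+)=O(\varepsilon)$.

For kind 3, condition on the past at work $b$. The empirical mean of the outcomes in $[b,2b]$ estimates the success probability with mean square error at most $1/(Hb)$. Hence so does the posterior mean at work $2b$. By Doob's inequality, the largest later change of the posterior mean has expectation at most $2/\sqrt{Hb}$, on either path. The total discrepancy is at most $4T/\sqrt{R^+b^3}=O(\varepsilon)$.

*Case 3: kind 1 with $\xi\le R$, or kind 3 with $H\le R$.* Follow the real arm up to work $b$, and treat the window as follows.

- For kind 3, simulate it with no ticks.
- For kind 1 with $\iota\le R$, simulate it with signals of law $\rho_n(\cdot|0)$.
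- For kind 1 with $\iota>R^+$, follow the real arm up to $2b$. Estimate its state by maximum likelihood from $[b,2b]$, as if the state were constant. Simulate the rest of the window with signals from the estimated state.

When the virtual work reaches $a$, resume the real arm where it was left. The hidden state of the virtual arm is defined to be that of the real arm.

To compare the true and virtual systems, suppress in both of them, within the window, the hidden transitions of these kind 1 arms and the ticks of these kind 3 arms. This changes each law by at most $Rw_0=\varepsilon^2$ in total variation. The resulting systems differ only in their window signals.

An estimate is wrong with probability at most the Hellinger affinity $e^{-\iota b}$, given the past at work $b$. Wrong estimates therefore contribute at most $(T/b)e^{-R^+b}\le\varepsilon$.

For the arms with $\iota\le R$, let $Z$ be the likelihood ratio of the two laws of their window signals. A tick in state 1 multiplies $\sqrt Z$ by a factor with mean $1-\iota/H$. Thus $\sqrt Z\exp(R\cdot\text{window work})$ is a submartingale, and $\mathrm E\sqrt Z\ge e^{-Rw_0}$. These signals contribute at most $\sqrt{1-e^{-2Rw_0}}\le2\varepsilon$ to the total variation distance.

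*Case 4: kind 2.* Let $A$ be the set that remains when the largest leaving rate is first at most $R$. Number the states deleted before then as $1,\dots,l$. Each has $\varrho_i>R^+$.

From any starting state, let $t_i$ be the expected work spent in $i$ before $A$ is reached. Count the departures from $i$ in the watched chain just before $i$ was deleted. Each one, except possibly the first, is preceded by a departure from one of $i+1,\dots,l$. These states have leaving rates at most $\varrho_i$ in that chain, so

$$\varrho_it_i\le1+\varrho_i\sum_{i'>i}t_{i'}.$$

Hence $A$ is reached within expected work $2^d/R^+$.

Follow the real arm until it is first in $A$ at work at least $b$, say in state $x$. Simulate the true law until the virtual arm is first in $A$ at work at least $a$. If it is then in $x$, resume the real arm.

Stop the whole policy if the first of these visits has not occurred by work $2b$, or if the second is not to $x$. Over all arms, the first failure has probability at most $(T/b)\,2^d/(R^+b)\le\varepsilon$. The second requires an excursion that starts from $x$ inside the window and ends in another state of $A$. Such excursions start at rate at most $R$, so its probability is at most $Rw_0$. The expected simulated work beyond $a$ is at most $(T/a)2^d/R^+\le\varepsilon$.

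*Conclusion.* The real speeds never exceed the virtual speeds, so they are feasible. Apart from at most $dR$ arms of kind 4, a real arm gets more than $2b\le\Gamma(k_j)$ work only if its virtual work exceeds $a$. The new policy is therefore $(k_j,\Gamma(k_j))$-concentrated.

The law of the virtual system is within $O(\varepsilon)$ of the true law. The real policy collects the virtual reward, except for the wholly simulated arms, the window work and the errors bounded above. The total loss is $O(\varepsilon T)$. ∎

### B. Proof of Lemma 5

Let $\phi$ be $(k,\gamma)$-concentrated and stopped at time $T$. The controller runs $\phi$ on virtual arms that have the true law. They carry maturity clocks, which $\phi$ does not see. The paths of the initially resolved arms, up to maturity, are sampled given the stock.

*Coupling the light arms.* For each open label, the draws reveal successive intervals of length $\chi$ of a unit Poisson process $\Pi_\tau$. The controller samples the points given the truncated counts. It reads $\Pi_\tau$ at the position given by the cumulative output for $\tau$.

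Each virtual arm that was not resolved is at first *attached* to its light arm. The two have the same speed and the same ticks, with two exceptions.

- When the light arm exits, sample the nature of the exit and the remaining path to maturity. If there is no open final label, the virtual arm takes this path. Otherwise the virtual arm ignores the exit and becomes *detached*. It is then simulated privately.
- When a point of $\Pi_\tau$ is reached, choose an attached arm with probability proportional to $p_nq_\tau(n,X_n)$. Its virtual arm exits, along a path conditioned on final label $\tau$. Its light arm gets no more work.

Every type of exit thus has its true rate. Since $\phi$ sees only the virtual past, the virtual arms have the true law. The expected number of detachments equals the expected output, which is at most $D\Lambda$.

*Tracks.* When an eligible virtual arm matures with work above $\gamma$, start a track with its final label. Advance this track whenever the arm begins a chunk. Sample that chunk from its true law, maximally coupled so that its endpoint has the value of $L_{i+1}$ drawn by the track. Other mature arms are simulated privately.

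*Stages.* End a stage in any of the following situations:

- a track is to be started or advanced;
- the cumulative output of an open label reaches a multiple of $\chi$, including zero, at which point the controller draws or the label closes;
- the virtual time reaches $T$.

Stop the virtual clock, complete the current cell with zero speeds, and report. Simultaneous moves use empty stages. At most $J$ stages are needed, and the total padding is at most $J\zeta\le\delta$.

Declare for each track the average speed of its arm in each cell, rounded up. Declare outputs by rounding the cumulative outputs down to multiples of $\zeta$. All draws and advances are then permitted, and the strategy is bounded.

By Lemma 3 and convexity, each load term in (5) is at most $k\zeta^2$. Each output term is at most $\zeta$. By (2), the penalties cost at most $\varepsilon$.

*Failures.* The controller gives up if one of the following occurs.

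1. A detached arm exits with an open final label. By (3), this has probability at most $D^2\Lambda\alpha$.
2. A closed label has received fewer than $k$ units of stock. By (1), this has probability at most $\delta$.
3. A chunk coupling fails. This has probability at most $\delta$.
4. An arm matures by work $\gamma$, and its work later exceeds $\gamma$. Since $\phi$ ignores the maturity clocks, this has probability at most $k\gamma/\mu$.

Without a failure, stock is present whenever it is needed. For a closed label this follows from item 2. For an open label, every exit with that final label corresponds to its own revealed point of $\Pi_\tau$, and the initially resolved arms are counted in the initial stock. Giving up costs at most $B(2\delta+o(1))$.

*Rewards.* The reward of a chunk is earned after the corresponding advance. Its expectation is therefore at most $e^{-t}\Delta(g+\delta)$, where $t$ is the virtual time of the advance. Rounding $g$ and padding the stages cost $O(B\delta)=O(\varepsilon)$.

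Three parts of the virtual reward are not credited.

- Work before maturity on arms that were initially resolved, have exited or are detached. By (4), the expected number of these that are still immature is at most a constant times $1/\alpha$. Each has expected remaining work at most $\mu$, so this part is $o(1)$.
- Work after maturity on arms with total work at most $\gamma$. At most $T/\mu$ arms mature in expectation, so this part is at most $\gamma T/\mu=o(1)$.
- Rewards of ineligible arms with work above $\gamma$. There are at most $k$ of these, and each earns at most $\varepsilon/k$.

Adding the losses proves the lemma. ∎

### C. Proof of Lemma 6

Consider a stage that starts with history $h$ and light states $x$. Let $W_\sigma(h,x)$ be the best remaining mean payoff under the plan $\sigma$, and put $W(h,x)=\max_\sigma W_\sigma(h,x)$. We show that

$$\mathrm E\big[\text{stage payoff}+W(h',X')\mid\text{past}\big]\le W(h,x)+o(1),\tag{8}$$

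where $h'$ and $X'$ are the next history and states. Summing (8) over the $J$ stages proves the lemma.

Fix $\sigma$, and let $l$ be the duration that it prescribes for this stage. Apply the minimax theorem to (7). It gives prices $\nu$ with

$$W_\sigma(h,x)=\mathcal L_\sigma(0,\nu)+\sum_nu_n(0,x_n).\tag{9}$$

Here $u_n(t,\cdot)$ is the optimal expected priced flow of arm $n$, from time $t$ of this stage to the end of the problem. It is zero after an exit. By (3), and since an arm can idle,

$$0\le u_n\le\bar u:=\mu+CD\alpha .$$

By (6), $W_\sigma\le T+B$. So (9) bounds $\sum_nu_n(0,x_n)$ by a constant.

Now follow the given strategy on $[0,l]$, with zero speeds if it has ended the stage earlier. Let $\Phi_n(t)$ be the accumulated priced flow of arm $n$, let $\|\Phi_n\|$ be its total variation, and put $U_n(t)=u_n(t,X_n(t))$. The Bellman inequality holds for every speed, however it was chosen. Hence

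$$\Phi_n+U_n=U_n(0)+M_n-S_n,$$

where $M_n$ is the compensated sum of the jumps of $U_n$, and $S_n$ is continuous and nondecreasing. Applying the change of variables formula to $U_n^2$ gives

$$\mathrm EM_n(l)^2=\mathrm E\big[U_n(l)^2-U_n(0)^2\big]+2\,\mathrm E\int_0^lU_n\,d(\Phi_n+S_n).$$

Since $\mathrm ES_n(l)\le U_n(0)-\mathrm EU_n(l)+\mathrm E\|\Phi_n\|$, it follows that

$$\mathrm EM_n(l)^2\le\bar u\,\big(2U_n(0)+4\,\mathrm E\|\Phi_n\|\big).$$

Different arms never jump together, so the $M_n$ are orthogonal. The strategy is bounded, so $\sum_n\|\Phi_n\|$ is at most a constant. Therefore $M^\sigma=\sum_nM_n(l)$ satisfies $\mathrm E|M^\sigma|=o(1)$.

Consider the event that the strategy files the report $\sigma(h)$. Bound the present penalty and the future mean penalties from below by their linearizations at $\nu$. This gives

$$\text{stage payoff}+\mathrm E_{h'}W_\sigma(h',X')\le\mathcal L_\sigma(0,\nu)+\sum_n\big(\Phi_n(l)+U_n(l)\big)\le W_\sigma(h,x)+M^\sigma,\tag{10}$$

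where $\mathrm E_{h'}$ averages only over the outcome of the move.

Given the report, this outcome is independent of $X'$. For each realization of the stage, choose the plan that begins with the actual report and continues, after each outcome $h'$, with a plan attaining $W(h',X')$. Then (10) gives

$$\text{stage payoff}+\mathrm E_{h'}W(h',X')\le W(h,x)+\sum_\sigma|M^\sigma| .$$

The number of plans is bounded by a constant, so (8) follows. ∎

### D. Proof of Lemma 7

Fix the initial stock. Write the mean payoff as $\bar R-C\bar P$, where $\bar P$ is the mean penalty. The argument for (6) gives $\bar R\le T+B+\bar P$. Since the mean payoff is at least $-1$, we get $\bar P\le2$. Hence the expected total work and output are bounded by constants.

*Step 1: smoothing the speeds.* The penalty controls only mean loads over cells, whereas Lemma 3 concerns the actual load at each instant. We therefore lengthen each stage by $\omega+\zeta$ and retime it as follows. Put $\bar p=\mu^{1/6}$.

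- A track runs at the average of its declared speeds over the preceding $\omega$ units of time. Speeds outside the stage count as zero.
- A light arm waits for an independent time, uniform on $[0,\omega]$. It then follows its rule on a private clock. Whenever the rule asks for a speed above $\bar p$, this clock is slowed so that the actual speed is $\bar p$.
- If the delay caused by this slowing reaches $\zeta$, the arm is *late*. It finishes the stage without further slowing.

The work, outputs and final states of each stage keep their law. Rewards are delayed by at most $J(\omega+\zeta)\le\delta$, so their expectation is at least $(1-\delta)\bar R$.

Let $w_n$ be the work of a light arm in one stage. By (3), $\mathrm Ew_n^2\le2\mu\,\mathrm Ew_n$. A late arm has $w_n\ge\bar p\zeta$. So the expected number of late arms is at most a constant times $\mu^{2/3}$. By (3), their expected remaining work is $o(1)$.

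Condition on the history at the start of the stage. Let $e_{i,c}$ be the term of the mean penalty for cell $i$ and grid point $c$. Slowing an arm does not increase its load per unit of work, which is $(1-c\lambda_n/p_n)^+$. It delays each piece of work by at most $\zeta$.

Now average over the waiting times, and use convexity for the tracks. The expected load at time $t$ is at most $1/\omega$ times the expected original load integrated over $[t-\omega-\zeta,t]$. This is at most

$$\psi(c)+\frac{3\zeta}\omega+\frac1\omega\sum_{i\text{ meeting }[t-\omega-\zeta,t]}e_{i,c}.$$

Each cell occurs in this sum for a set of times of length at most $2\omega$.

Count an arm's load as zero once it is late. The loads of the light arms at time $t$ are then independent and at most $\bar p$. So the variance of their sum is at most $\bar p$ times its mean. Integrating over all stages, and using (2) and the Cauchy–Schwarz inequality, we obtain

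$$\mathrm E\int e(p(t))\,dt\le3\varepsilon^2(T+2)+2\bar P+o(1).\tag{11}$$

*Step 2: supplying the stock.* We run the retimed strategy on virtual light arms and build a schedule for the real arms. First pause to resolve the initially selected arms. They supply the initial stock.

Each virtual light arm is at first attached to its real arm, with the same speed and ticks. When the real arm exits, pause and resolve it.

- If it has no open final label, the virtual arm exits too.
- If it has an open final label $\tau$, put the real arm in reserve and record a *true point* for $\tau$. The virtual arm ignores the exit, becomes detached, and is simulated privately.

An attached virtual arm also exits at the additional private rate $\sum_\tau q_\tau$ per unit of work. Its real arm is then abandoned. The virtual arms thus have the law required by the reduced problem.

Add privately generated *false points* at the output rates of the detached arms. The points for $\tau$ now occur at the total virtual output rate, and they do not affect the virtual arms' dynamics. So, given the virtual paths in a stage, they form independent unit Poisson processes on the output scales.

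If the declared output of the stage is $z$, keep the points in the first $z$ units of output. Fill any shortfall with a unit Poisson process of false points. Joining the stages gives independent unit Poisson processes $\Pi_\tau$, indexed by declared output.

The first draw for $\tau$ uses a $\mathrm{Poisson}(\chi)$ number of false points. For $i\ge1$, draw $i+1$ uses the points of $\Pi_\tau$ in $((i-1)\chi,i\chi]$. These are known when the draw is permitted. So the draws have the required law, and are independent of the virtual light arms.

By (3), the detached arms have expected total work and output $o(1)$. By (3) again, the conditional variance of a stage's output is at most $2D\alpha$ times its conditional mean. The expected total shortfall is therefore at most $\bar P+o(1)$. Hence

$$\Pr(\text{some false point})\le\delta+\bar P+o(1).$$

Without false points, each unit of stock is a distinct real arm that has the right label and whose future is unobserved.

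*Step 3: running the tracks.* To start a track, take such an arm and pause to give it one chunk of work. From then on give it the track's speed. It thus stays one chunk ahead, and each chunk is complete by the time of its advance.

The chunk is not inspected before that advance. At the advance, draw the next state of the track from $Q$, maximally coupled with the value of $L_{i+1}$ at the chunk's endpoint. Some coupling fails with probability at most $\delta$.

After a false point or a failed coupling, simulate all tracks privately. The virtual process keeps its law, and at most $B$ in payments is lost.

Given its starting state, a chunk is independent of the time of its advance and of the absence of earlier failures. It is worked before that advance. So its expected real reward is at least its payment minus $\Delta\delta$. The first chunks, which are worked during pauses, account for at most $k\Delta\le\varepsilon$.

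*Step 4: adding the losses.* By (4), the expected number of pauses for resolving arms is at most a constant times $1/\alpha$. Each has expected length at most $\mu k/\varepsilon$, so together they contribute $o(1)$. For the initial pauses, this expectation includes the stock. Starting the tracks takes at most $k^2\Delta/\varepsilon=\varepsilon$.

The real loads are at most the virtual loads. Apply Lemmas 2 and 3 with (11), and average over the stock. The resulting policy has value at least

$$\mathrm E\Big[(1-\delta)\bar R-B\bar P-\frac{2\bar P}\varepsilon\Big]-O(\varepsilon T)-o(1).$$

Finally, $\delta\bar R\le2\varepsilon+\bar P$ and $C=2/\varepsilon+B+1$. So this is at least $\mathrm E[\bar R-C\bar P]-O(\varepsilon T)-o(1)$. ∎
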